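# The Optimal Embedding Dimension of Quantized Johnson–Lindenstrauss Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantized Johnson–Lindenstrauss (QJL) transform stores a key as its norm and the signs of $m$ linear measurements, and estimates its inner product with an unquantized query. Korakitis and Nakos recently obtained fast transforms of this kind, with error $\varepsilon$, failure probability $\delta$ and $m=O(\varepsilon^{-2}\log(d/\delta))$.

We determine how far $m$ can be reduced. We allow any distribution of matrices, any thresholds or dither, measurements chosen adaptively from earlier bits, and any decoder. For $L=\log(1/\delta)\ge1$, $\varepsilon$ bounded away from $1$, and $d\gtrsim L/\varepsilon^2$, the least possible dimension is

$$
m^*=\frac{L-\frac12\log L+O\big(1+L^2/(\varepsilon^2d)\big)}{\mathcal E(\varepsilon)},
$$

where $\mathcal E(\varepsilon)=\varepsilon^2/\pi+O(\varepsilon^4)$ is given by a one-dimensional Gaussian integral. In high dimension, our bounds give the optimal failure probability up to a constant factor. The linear QJL estimator misses the exponent $\mathcal E(\varepsilon)$ for every fixed $\varepsilon$. A likelihood decoder attains it, also on the bits of the fast permutation-based transform. We further find the optimal leading constant for key-cache compression.

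## 1 Introduction

One-bit sketches are a simple way to shrink the key cache of a transformer. QJL [22] multiplies a key $k$ by a Gaussian matrix $T$, keeps $\operatorname{sign}(Tk)$ and $\|k\|_2$, and answers a query $q$ with

$$
\hat e(q,k)=\frac{\sqrt{\pi/2}}{m}\,\|k\|_2\,\langle Tq,\operatorname{sign}(Tk)\rangle. \tag{1}
$$

Korakitis and Nakos [14] gave two variants that run in $O(d\log d)$ time. D-FQJL dithers the measurements. P-FQJL inserts a random permutation, so that the measurements become nearly independent.

Many other designs use the same storage. The rows could be correlated, the thresholds shifted, or several bits spent on one row. Later bits could encode the residual left by earlier ones, and the decoder could be nonlinear. Each bit is paid for once per cached key, so constant factors matter. This leads to the question: *how many signs does the best such design need?*

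**Our contributions.** We answer this question in the dimension-reducing range $m\ll d$. For $G\sim\mathcal N(0,1)$ with distribution function $\Phi$, put

$$
a_\varepsilon=\frac{\varepsilon}{\sqrt{1-\varepsilon^2}},\qquad
\beta(\varepsilon)=2\,\mathbb E\sqrt{\Phi(a_\varepsilon G)\Phi(-a_\varepsilon G)},\qquad
\mathcal E(\varepsilon)=-\log\beta(\varepsilon).
$$

For large $d$, the best failure probability among all sketches made of $m$ adaptive linear comparisons is

$$
\Theta\!\left(\frac{\beta(\varepsilon)^m}{1+\varepsilon\sqrt m}\right).
$$

The lower bound rests on a sharp Gaussian inequality. Whatever was measured before, one more comparison retains at least a fraction $\beta(\varepsilon)$ of the Hellinger affinity between correlations $\varepsilon$ and $-\varepsilon$. The upper bound uses the ordinary QJL bits with a different decoder.

Consequently, the P-FQJL encoder is optimal in this class up to a factor $1+o(1)$ in $m$. As $\varepsilon\to0$, the estimator (1) is optimal as well, and $m^*\sim\pi\varepsilon^{-2}\log(1/\delta)$. For a cache of $n$ keys of norm $r$, the optimal dimension is $(\pi+o(1))r^4\log n/(\varepsilon^2d)$.

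### 1.1 Related Work

**Unrestricted encoders.** Lower bounds of the right order for inner-product sketches are known [1, 11]. For mean squared error, Hadar, Liu, Polyanskiy and Shayevitz [8] found the optimal constant for estimating a correlation from $m$ bits. A recent converse for quantized inner products with arbitrary decoders appears in [2]. These results allow all encoders, so they do not detect the cost of storing signs (see Section 5).

**Sign encoders.** The closest optimality theorem is due to Shevchenko, Kögler, Hassani and Mondelli [20]. They show that orthogonal rows minimize the mean squared reconstruction error of Gaussian data when $m\le d$, for nonadaptive signs and linear decoders. Kipnis and Duchi [13] obtain the constant $\pi/2$ for adaptive one-bit mean estimation, where every bit comes from a fresh sample. Here all bits measure the same vector. Li [16] studied maximum likelihood for Gaussian signs and an unquantized query, and computed its asymptotic variance. Smola [21] gives another fast one-bit construction.

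**Techniques.** Borell's theorem [3] shows that a single halfspace is extremal under Gaussian noise, and [12] gives an information-theoretic form. Our Lemma 4 is a conditional version of the Gaussian shift inequality [15]. Lipschitz bounds of this type also appear in Mossel and Neeman's work on Borell's theorem [17]. Our decoder follows Huber's method of turning likelihood-ratio tests into an interval estimate [10].

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural. We write $\phi$ for the standard normal density and $\gamma$ for standard Gaussian measure in any dimension. We set $b(t)=2\sqrt{\Phi(t)\Phi(-t)}$, so that $\beta(\rho)=\mathbb E\,b(a_\rho G)$.

Fix $\varepsilon_0\in(0,1)$ and put $\rho_0=(1+\varepsilon_0)/2$. The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\lesssim$, depend only on $\varepsilon_0$. They may change between occurrences.

### 2.2 Comparison Sketches

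A *comparison tree* of depth $m$ is a complete binary tree whose internal nodes test $\operatorname{sign}(\langle v,x\rangle-t)$. The vector $v$ and threshold $t$ may differ from node to node. The inputs reaching a node form its *cell*, which is convex.

**Definition 1 (Comparison sketch).** A comparison sketch draws a seed from an arbitrary distribution, independently of the data. The seed and $\|k\|_2$ select a tree of depth $m$. The key is stored as $\|k\|_2$ and its $m$ answers. The decoder $\hat e$ is any measurable function of the seed, the stored data and the whole query. Its failure probability at accuracy $\varepsilon$ is

$$
\sup_{q,k\ne0}\ \mathbb P\big[\,|\hat e(q,k)-\langle q,k\rangle|>\varepsilon\|q\|_2\|k\|_2\,\big].
$$

Let $m^*(d,\varepsilon,\delta)$ be the least $m\ge1$ for which this can be at most $\delta$.

QJL, D-FQJL and P-FQJL are comparison sketches, with any dither included in the seed. So are fixed-length scalar quantizers of linear measurements, by binary search, and error-feedback or residual schemes built from them.

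## 3 Optimal Quantized Johnson–Lindenstrauss Transforms

We first study a Gaussian testing problem in which $\beta$ arises. We then derive the lower bound from it, and finally construct a decoder that meets the bound. The following estimates, proved in Appendix B.1, show the size of the exponent.

**Lemma 1 (Size of the exponent).** For $0<\varepsilon<1$, we have $\mathcal E(\varepsilon)>\varepsilon^2/\pi$ and

$$
\tfrac12\log\big(1+a_\varepsilon^2/2\big)\le\mathcal E(\varepsilon)\le\tfrac12\log\big(1+2a_\varepsilon^2/\pi\big).
$$

### 3.1 A Gaussian Testing Problem

An accurate sketch must distinguish inner product $\rho$ from $-\rho$ whenever $\rho>\varepsilon$. As a model, let $Z,W$ be independent standard Gaussian vectors. Regard $Z$ as the query and $\rho Z+\sqrt{1-\rho^2}\,W$ as the key. For a measurable set $K$, define

$$
p_K(z)=\mathbb P\big[\rho z+\sqrt{1-\rho^2}\,W\in K\big],\qquad
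B(K)=\mathbb E\sqrt{p_K(Z)p_K(-Z)}.
$$

Summing $B$ over the leaf cells gives the Hellinger affinity between the decoder's observations under correlations $\rho$ and $-\rho$.

**Independent measurements.** If the tree stores the signs of $m$ coordinates, the affinity factorizes and equals $\beta(\rho)^m$.

**Arbitrary measurements.** In general there is no factorization, since the same query is informative about all the bits. We replace independence by convexity. The probability measure

$$
\mu_K(dz)=B(K)^{-1}\sqrt{p_K(z)p_K(-z)}\;\gamma(dz) \tag{2}
$$

is symmetric even when $K$ is not. When $K$ is convex, it is also at least as concentrated as $\gamma$. These two properties limit what the next bit can reveal.

**Lemma 2 (One split).** Let $0<\rho<1$, let $K$ be convex, and let $A\subseteq K$ be measurable. Then

$$
B(A)+B(K\setminus A)\ge\beta(\rho)\,B(K).
$$

Hence the leaves of every comparison tree of depth $m$ satisfy $\sum_K B(K)\ge\beta(\rho)^m$.

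Appendix B.2 contains the proof.

### 3.2 The Lower Bound

The usual conversion from affinity to testing error squares the affinity, which would lose a factor of two in $m$. We instead use the symmetry of (2) again, to show that the two likelihoods are often comparable. A density comparison then passes from Gaussian vectors to unit vectors.

**Theorem 1 (Lower bound, informal).** If $\varepsilon\le\varepsilon_0$ and $m\le cd$, every comparison sketch has failure probability

$$
\delta\gtrsim e^{-O(\varepsilon^2m^2/d)}\,\frac{\beta(\varepsilon)^m}{1+\varepsilon\sqrt m}.
$$

The precise statement is Theorem 5.

### 3.3 Likelihood Decoding

Let $T$ have standard Gaussian rows, and let $\rho=\langle q,k\rangle/(\|q\|_2\|k\|_2)$. The decoder can compute

$$
V_i=(Tq)_i\operatorname{sign}((Tk)_i)/\|q\|_2,
$$

which has density $f_\rho(v)=2\phi(v)\Phi(a_\rho v)$. At $\rho=\pm1$ we take limits.

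**Definition 2 (Likelihood decoder).** Put $\mathcal L(\theta)=\prod_{i=1}^m f_\theta(V_i)$ and

$$
\hat\rho=\sup\{\theta\in[-1+\varepsilon,1-\varepsilon]:\ \mathcal L(\theta+\varepsilon)>\mathcal L(\theta-\varepsilon)\},
$$

with $\hat\rho=-1+\varepsilon$ if the set is empty. The estimate is $\hat e_{\rm lik}=\|q\|_2\|k\|_2\,\hat\rho$.

Since $\log\mathcal L$ is concave in $a_\theta$, bisection locates $\hat\rho$ using $O(m)$ evaluations of $\Phi$ per step. The decoder can fail only when the true value loses a likelihood comparison against a value at distance $2\varepsilon$. To match Theorem 1, we need the symmetric comparison to be the hardest.

**Lemma 3 (The hardest pair).** The function $A(\theta)=\int\sqrt{f_{\theta-\varepsilon}f_{\theta+\varepsilon}}$ is even and nonincreasing on $[0,1-\varepsilon]$, with $A(0)=\beta(\varepsilon)$. If $\varepsilon\le\varepsilon_0$ and $|\theta|\ge(1-\varepsilon_0)/2$, then $A(\theta)\le\beta(\varepsilon)e^{-c\varepsilon^2}$.

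**Theorem 2 (Matching upper bound, informal).** For $\varepsilon\le\varepsilon_0$ and independent Gaussian rows, the likelihood decoder has failure probability $\lesssim\beta(\varepsilon)^m/(1+\varepsilon\sqrt m)$.

**Corollary 1 (Optimal dimension).** If $\varepsilon\le\varepsilon_0$, $L=\log(1/\delta)\ge1$ and $d\ge CL/\varepsilon^2$, then

$$
m^*(d,\varepsilon,\delta)\,\mathcal E(\varepsilon)=L-\tfrac12\log L+O\Big(1+\frac{L^2}{\varepsilon^2d}\Big).
$$

The exponent survives the passage to a fast transform.

**Theorem 3 (Fast upper bound, informal).** As $\delta\to0$, the likelihood decoder on the P-FQJL bits needs only $m=(1+o(1))\log(1/\delta)/\mathcal E(\varepsilon)$, provided $m\log^2(d/\delta)=o(d)$.

Appendix B.4 proves these four statements.

For independent Gaussian rows and orthogonal unit vectors, the linear estimate (1) has law $\mathcal N(0,\pi/(2m))$. Its exponent is therefore at most $\varepsilon^2/\pi<\mathcal E(\varepsilon)$. The ratio of these two quantities is $1+O(\varepsilon^2)$ for small $\varepsilon$, exceeds $2$ at $\varepsilon=0.9$, and is unbounded as $\varepsilon\to1$.

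Requiring exact unbiasedness does not change Corollary 1. For an independent Bernoulli$(\delta)$ variable $\zeta$, the estimate $\hat e_{\rm lik}+(\zeta/\delta)(\hat e-\hat e_{\rm lik})$ has the same mean as (1). Its failure probability is larger by at most $\delta$, although its variance can be large.

## 4 The main application: Key-Cache Compression

Given keys $k_1,\dots,k_n$ and a query $q$ of norm at most $r$, the attention scores are the softmax of the logits $\langle q,k_j\rangle/\sqrt d$. The guarantee studied in [14] is

$$
|\widehat{\operatorname{score}}_j-\operatorname{score}_j|\le\varepsilon\operatorname{score}_j\quad\text{for all }j\in[n]. \tag{3}
$$

We let each key have its own comparison sketch, with a common seed. The decoder sees the entire cache.

**Theorem 4 (Key-cache dimension, informal).** For high accuracy and $m\ll d$, achieving (3) with any fixed probability in $(0,1)$ requires and is possible with

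$$
m=(\pi+o(1))\,\frac{r^4\log n}{\varepsilon^2d}.
$$

Theorem 8 gives the precise regime. The lower bound needs more than Theorem 1, because the failures of different keys might all occur on the same rare queries. We show that almost every query is hard.

## 5 Connection to Unrestricted Quantizers

Our lower bound separates comparison sketches from general $m$-bit encoders. Consider the scheme of Hadar and Shayevitz [9]. It draws $2^m$ standard Gaussian vectors $g_j$ and stores the index $J$ attaining $M=\max_j\langle g_j,k\rangle$.

For unit vectors with inner product $\rho$, the estimate $\langle g_J,q\rangle/\mathbb EM$ has error

$$
\big(\rho(M-\mathbb EM)+\sqrt{1-\rho^2}\,G\big)/\mathbb EM,
$$

with $G$ independent of $M$. The numerator is subgaussian with variance proxy $1$, and $\mathbb EM\sim\sqrt{2m\log2}$. Thus $(1+o(1))L/(\varepsilon^2\log2)$ bits suffice as $L\to\infty$.

For small $\varepsilon$ and $m\ll d$, storing comparisons therefore costs asymptotically at least $\pi\log2\approx2.18$ times as many bits. Adaptivity and better decoding cannot recover this factor.

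## 6 Conclusion

For $m\ll d$, independent signs are optimal among all comparison sketches at every accuracy, once they are decoded by likelihood. P-FQJL reaches the same exponent with a fast encoder in the range of Theorem 3. Our results do not determine the exponent when $m$ is comparable to $d$ or larger. They also do not cover encoders that store further real statistics of the key.

## References

1. N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. FOCS, 2017.
2. K. Balasubramanian, S. Bhandari, S. P. Kasiviswanathan. Query-dependent reading for quantized inner-product estimation: a minimax separation. arXiv:2610.24890.
3. C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 1985.
4. L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
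5. W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015.
6. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.
7. P. Diaconis, M. Eaton, S. Lauritzen. Finite de Finetti theorems in linear models and multivariate analysis. *Scand. J. Statist.*, 1992.
8. U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
9. U. Hadar, O. Shayevitz. Distributed estimation of Gaussian correlations. *IEEE Trans. Inf. Theory*, 2019.
10. P. Huber. Robust confidence limits. *Z. Wahrsch. Verw. Gebiete*, 1968.
11. T. S. Jayram, D. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Trans. Algorithms*, 2013.
12. G. Kindler, R. O'Donnell, D. Witmer. Remarks on the most informative function conjecture at fixed mean. arXiv:1506.03167.
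13. A. Kipnis, J. Duchi. Mean estimation from one-bit measurements. *IEEE Trans. Inf. Theory*, 2022.
14. A. Korakitis, V. Nakos. Fast quantized Johnson–Lindenstrauss transforms. arXiv:2610.16289.
15. J. Kuelbs, W. Li. Some shift inequalities for Gaussian measures. *High Dimensional Probability*, 1998.
16. P. Li. Sign-full random projections. AAAI, 2019.
17. E. Mossel, J. Neeman. Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.*, 2015.
18. V. Petrov. *Limit Theorems of Probability Theory*. Oxford, 1995.
19. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
20. A. Shevchenko, K. Kögler, H. Hassani, M. Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. ICML, 2023.
21. A. Smola. One-bit estimators via the balanced fast Johnson–Lindenstrauss transform. arXiv:2611.35730.
22. A. Zandieh, M. Daliri, I. Han. QJL: 1-bit quantized JL transform for KV cache quantization with zero overhead. AAAI, 2025.

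## A Toolkit

**Fact 1 (Log-concavity [19, 4]).** Marginals of log-concave functions are log-concave. A probability measure with a log-concave density relative to $\gamma$ is the image of $\gamma$ under a $1$-Lipschitz map. In dimension one, the map can be taken nondecreasing.

**Fact 2 (Gaussian isoperimetry; see [6]).** If $F$ is $a$-Lipschitz with median $M$ under $\gamma$, then $\gamma(F>M+x)$ and $\gamma(F<M-x)$ are at most $\Phi(-x/a)$ for $x\ge0$.

**Fact 3 (Two random columns [7, 6]).** For $d>m+3$, an $m\times2$ block $Y$ of a Haar orthogonal $d\times d$ matrix has density proportional to $\det(I-Y^\top Y)^{(d-m-3)/2}$ on $Y^\top Y\prec I$. If instead $Y$ is standard Gaussian, then with probability at least $1-2e^{-\lambda}$ both eigenvalues $\sigma_j^2$ of $Y^\top Y$ satisfy $|\sigma_j-\sqrt m|\le\sqrt2+\sqrt{2\lambda}$.

**Fact 4 (Kolmogorov–Rogozin; see [18]).** Let $\xi_1,\dots,\xi_m$ be i.i.d. Suppose every interval of length $\tau\le1$ contains $\xi_1$ with probability at most $1-p$. Then every unit interval contains $\sum_i\xi_i$ with probability at most $C/(\tau\sqrt{pm})$.

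**Fact 5 (Gaussian Hölder inequality [5, Theorem 1]).** Let $X_1,\dots,X_m$ be jointly Gaussian vectors, each standard, with joint covariance at most $pI$. For nonnegative measurable $F_i$,

$$
\mathbb E\prod_iF_i(X_i)\le\prod_i\big(\mathbb EF_i(X_i)^p\big)^{1/p}.
$$

For $d$ a power of two, the P-FQJL matrix is $T_\Pi=S_I\sqrt d\,HD_g\Pi HD_\pm$. Here $H$ is the normalized Hadamard matrix. The other factors are independent: $S_I$ selects $m$ random rows, $D_g$ and $D_\pm$ are Gaussian and Rademacher diagonals, and $\Pi$ is a uniform permutation.

**Fact 6 (Covariance regularization [14]).** Given $(I,\Pi,D_\pm)$, the rows of $T_\Pi$ are jointly Gaussian and each is standard. Let $u,k$ be orthonormal, $0<\eta\le1$ and $0<\delta<1/2$. If

$$
m\le\frac{\eta^2d}{(24+12\sqrt2)\log(16d/\delta)\log(8m/\delta)},
$$

then, with probability at least $1-\delta$, the conditional covariances of $T_\Pi u$ and $T_\Pi k$ are within $\eta$ of $I$ in operator norm, and their cross-covariance has norm at most $\eta$.

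## B Detailed Proofs

### B.1 Scalar Estimates

Set $\psi(t)=\arcsin\sqrt{\Phi(t)}\in(0,\pi/2)$. Then $\psi'=\phi/b$ and

$$
\sqrt{\Phi(s)\Phi(t)}+\sqrt{\Phi(-s)\Phi(-t)}=\cos(\psi(s)-\psi(t)). \tag{4}
$$

The function $\Phi(-t)/\phi(t)=\int_0^\infty e^{-tx-x^2/2}dx$ is log-convex. Hence $(\psi')^{-2}=4\Phi(t)\Phi(-t)/\phi(t)^2$ is even and log-convex. It follows that $\psi'$ is even and nonincreasing on $[0,\infty)$.

Among intervals of a given length, the centered one therefore maximizes the integral of $\psi'$. This gives

$$
\cos(\psi(s)-\psi(t))\ge b\big((s-t)/2\big). \tag{5}
$$

A variable $V$ with density $f_\rho$ has the law of $\rho|G|+\sqrt{1-\rho^2}\,G'$, with $G,G'$ independent standard Gaussians. By strict concavity of $\log\Phi$,

$$
\mathbb Ee^{\lambda V}=2e^{\lambda^2/2}\Phi(\lambda\rho)\le\exp\big(\lambda^2/2+\lambda\rho\sqrt{2/\pi}\big), \tag{6}
$$

with strict inequality if $\lambda\rho\ne0$.

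*Proof of Lemma 1.* We have $\beta(\varepsilon)=\int\sqrt{f_\varepsilon e^{-\lambda v}}\sqrt{f_{-\varepsilon}e^{\lambda v}}\,dv$. Apply Cauchy–Schwarz and (6) with $\lambda=\varepsilon\sqrt{2/\pi}$. This gives $\beta(\varepsilon)<e^{-\varepsilon^2/\pi}$.

Next, $1-b(t)^2$ is the Gaussian measure of the square $[-|t|,|t|]^2$. The classical comparisons with the inscribed disc and the centered disc of equal area give $e^{-t^2/\pi}\le b(t)\le e^{-t^2/4}$. Substitute $t=a_\varepsilon G$ and take expectations. ∎

### B.2 The Splitting Inequality

In this subsection and the next, $0<\rho<1$ and $a=a_\rho$. Gaussian null sets contribute nothing to $B$.

**Lemma 4 (Conditional shift).** Let $K$ be convex, and let $A\subset K$ be such that $A$ and $K\setminus A$ have positive measure. Then $t(z)=\Phi^{-1}\big(p_A(z)/p_K(z)\big)$ is $a$-Lipschitz.

*Proof.* Rescale both sets by $(1-\rho^2)^{-1/2}$. Let $\nu_y$ be $\mathcal N(y,I)$ conditioned on the rescaled $K$. Then $p_A(z)/p_K(z)=\nu_{az}(A)$, so it suffices to prove that $\Phi^{-1}(\nu_y(A))$ is $1$-Lipschitz in $y$.

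Fix $y$ and a unit vector $v$, and write $\nu_y(A)=\Phi(s)$. For $X\sim\nu_y$,

$$
\partial_v\nu_y(A)=\operatorname{Cov}\big(\langle v,X\rangle,\mathbf 1_A(X)\big).
$$

By Fact 1, $\langle v,X\rangle$ has a log-concave density relative to $\gamma$. It therefore has the law of $F(G)$ with $F$ nondecreasing and $1$-Lipschitz. Among events of a given probability, an upper tail maximizes the covariance. Hence

$$
\partial_v\nu_y(A)\le\operatorname{Cov}\big(F(G),\mathbf 1_{G>-s}\big)\le\operatorname{Cov}\big(G,\mathbf 1_{G>-s}\big)=\phi(s).
$$

The second inequality holds because $x-F(x)$ is nondecreasing. The chain rule completes the proof. ∎

**Lemma 5 (Odd functions).** Let $K$ be convex with positive measure, and let $u$ be odd and $a$-Lipschitz. Then $\mu_K(|u|\le x)\ge\mathbb P(a|G|\le x)$ for every $x\ge0$.

*Proof.* By Fact 1, $p_K$ is log-concave. Thus $\mu_K$ has a log-concave density relative to $\gamma$, and is the image of $\gamma$ under a $1$-Lipschitz map $F$. Since $\mu_K$ is symmetric and $u$ is odd, zero is a median of $u\circ F$. Apply Fact 2 to both tails. ∎

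*Proof of Lemma 2.* The claim is trivial if $A$ or $K\setminus A$ is null. Otherwise take $t$ from Lemma 4 and put $u(z)=(t(z)-t(-z))/2$. This function is odd and $a$-Lipschitz. By (4) and (5),

$$
\frac{B(A)+B(K\setminus A)}{B(K)}=\int\cos\big(\psi(t(z))-\psi(t(-z))\big)\,d\mu_K\ge\int b(u)\,d\mu_K.
$$

Since $b$ is even and decreasing on $[0,\infty)$, Lemma 5 bounds the last integral below by $\mathbb E\,b(aG)=\beta(\rho)$. Every cell of a comparison tree is convex, and the root has $B=1$. Induction on the depth gives the second claim. ∎

### B.3 The Lower Bound

For a comparison tree on $\mathbb R^d$, define

$$
\omega_G(z)=\sum_{\text{leaves }K}\min\{p_K(z),p_K(-z)\}.
$$

**Lemma 6 (Gaussian testing error).** For $\rho\le\rho_0$, every tree of depth $m\ge1$ satisfies

$$
\mathbb E\,\omega_G(Z)\ge\frac{c\,\beta(\rho)^m}{1+\rho\sqrt m}.
$$

*Proof.* If some leaf has full measure, then $\omega_G\equiv1$. Otherwise, put $t_K=\Phi^{-1}(p_K)$ for each leaf of positive measure. It is $a$-Lipschitz by Lemma 4, applied with the whole space as the convex set.

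Let $D=C_0\sqrt m$, with $C_0$ chosen below, and set

$$
p=\mathbb P\Big(a|G|\le\frac1{D+1}\Big)\ge\frac{c}{1+a(D+1)}.
$$

Give pairs $(K,z)$ the measure $\sqrt{p_K(z)p_K(-z)}\,\gamma(dz)$. By Lemmas 5 and 2, the pairs satisfying

$$
|t_K(z)-t_K(-z)|\le2/(D+1) \tag{7}
$$

have total mass at least $p\,\beta(\rho)^m$.

Discard the pairs with $\min\{t_K(z),t_K(-z)\}<-D$. Their mass is at most $2^m\sqrt{\Phi(-D)}\le2^me^{-D^2/4}$. Since $\beta(\rho)\ge\beta(\rho_0)$ and $a\le a_{\rho_0}$, a large $C_0$ makes this at most $p\,\beta(\rho)^m/2$ for every $m\ge1$.

On $[-D,\infty)$ we have $(\log\Phi)'\le D+1$. For each remaining pair, (7) therefore shows that $p_K(z)$ and $p_K(-z)$ differ by a factor of at most $e^2$. Their minimum is then at least $1/e$ times their geometric mean. Thus $\mathbb E\,\omega_G(Z)\ge p\,\beta(\rho)^m/(2e)$. ∎

We now pass to unit vectors, rescaling the tree so that it acts on $\sqrt d\,k$. Given a unit vector $q$, draw $k$ uniformly among unit vectors with $\langle q,k\rangle=\pm\rho$. Let $P_\pm(K\mid q)$ be the probability that $\sqrt d\,k\in K$, and put

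$$
\omega_S(q)=\sum_{\text{leaves }K}\min\{P_+(K\mid q),P_-(K\mid q)\}.
$$

If the sign is chosen uniformly, the best rule for recovering it from $q$ and the leaf errs with probability $\omega_S(q)/2$.

**Lemma 7 (Transfer to the sphere).** Let $\lambda\ge1$, $m+\lambda\le cd$ and $\kappa=\exp(-C\lambda(m+\lambda)/d)$. Let $q$ be uniform on the sphere.

(a) $\mathbb E\,\omega_S(q)\ge\kappa\big(\mathbb E\,\omega_G(Z)-4e^{-\lambda}\big)$.

(b) There is a function $N\ge0$ with $\mathbb EN(q)\le Ce^{-\lambda}$ such that, almost surely, $\omega_S(q)\ge c\kappa\big(\omega_G(\sqrt d\,q)-N(q)\big)$.

*Proof.* **Step 1: Reduce to $m$ coordinates.** Along each path, choose orthonormal vectors $v_1,\dots,v_m$ such that the $i$-th tested vector lies in $\operatorname{span}(v_1,\dots,v_i)$. Gram–Schmidt does this with $v_i$ depending only on the first $i-1$ answers.

Write each test in these coordinates. This defines a comparison tree on $\mathbb R^m$, whose leaves $K'$ partition $\mathbb R^m$. If $Q_K$ has columns $v_1,\dots,v_m$ for the path to $K$, then $K=\{y:Q_K^\top y\in K'\}$. In particular, $p_K(y)=p_{K'}(Q_K^\top y)$.

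For a fixed leaf, put $x=\sqrt d\,Q_K^\top k$ and $z=\sqrt d\,Q_K^\top q$. By rotation invariance, the law of $(x,z)$ under each sign is the same for all leaves. Invariance under rotations fixing the columns of $Q_K$ shows that the law of $x$ given $q$ depends only on $z$.

**Step 2: Compare densities.** Write $q=\pm\rho k+\sqrt{1-\rho^2}\,u$, where $(k,u)$ is a uniform orthonormal pair, and let $w=\sqrt d\,Q_K^\top u$. Let $\sigma_1^2,\sigma_2^2$ be the eigenvalues of the Gram matrix of $(x,w)$. By Fact 3, the density $R$ of $(x,w)$ relative to $\gamma$ is proportional on its support to $e^{g(\sigma_1^2)+g(\sigma_2^2)}$, where

$$
g(s)=\frac s2+\frac{d-m-3}{2}\log\Big(1-\frac sd\Big).
$$

The function $g$ is maximized at $m+3$, and $g''\ge-2/d$ on $[0,d/2]$. Also $\sup R\ge1$, since both measures are probabilities. Consequently,

$$
\log R\ge-\frac1d\sum_{j=1}^2(\sigma_j^2-m-3)^2\qquad\text{whenever }\sigma_1^2,\sigma_2^2\le d/2.
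$$

By the second part of Fact 3, $R\ge\kappa$ outside a set of Gaussian measure at most $2e^{-\lambda}$.

Change variables from $w$ to $z=\pm\rho x+\sqrt{1-\rho^2}\,w$. Denote the resulting density ratios by $R_\pm(x,z)$, and the Gaussian conditional densities by $\varphi_\pm(x\mid z)$. Under either sign, the density of $z$ relative to $\gamma$ is

$$
R_0(z)=\chi_{d-m}(d-\|z\|_2^2)/\chi_d(d),
$$

where $\chi_j$ is the chi-squared density with $j$ degrees of freedom. Stirling's formula gives $R_0\le C$ for $m\le cd$.

**Step 3: Sum over leaves.** Define

$$
N_K(z)=\sum_\pm\int_{K'}\mathbf 1_{\{R_\pm<\kappa\}}\,\varphi_\pm(x\mid z)\,dx.
$$

The sets $K'$ form a partition, so $\sum_K\int N_K\,d\gamma\le4e^{-\lambda}$. For both signs,

$$
\int_{K'}R_\pm(x,z)\varphi_\pm(x\mid z)\,dx\ge\kappa\big(p_{K'}(\pm z)-N_K(z)\big).
$$

The left side equals $R_0(z)P_\pm(K\mid q)$, and vanishes where $R_0$ does. Take the minimum over signs, integrate against $\gamma(dz)$, and sum over leaves. This proves (a).

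For (b), use $R_0\le C$ in the same inequality, and set $N(q)=\sum_KN_K(\sqrt d\,Q_K^\top q)$. Its mean is $\sum_K\int N_KR_0\,d\gamma\le Ce^{-\lambda}$. ∎

**Theorem 5 (Lower bound).** Let $0<\varepsilon\le\varepsilon_0$ and $1\le m\le cd$. Every comparison sketch of depth $m$ has failure probability at least

$$
c\,e^{-C\varepsilon^2m^2/d}\,\frac{\beta(\varepsilon)^m}{1+\varepsilon\sqrt m}.
$$

*Proof.* Take $\rho\in(\varepsilon,\rho_0]$. Independently of the seed, draw a uniform sign and a uniform pair of unit vectors with inner product $\pm\rho$. An estimate with error at most $\varepsilon$ reveals the sign. Given the seed, it therefore fails with probability at least $\mathbb E\,\omega_S(q)/2$.

Apply Lemma 7(a) with $\lambda=C_1(1+\rho^2m)$. By Lemma 1, $\beta(\rho)\ge e^{-C\rho^2}$. Hence, for large $C_1$, the term $4e^{-\lambda}$ is at most half the bound in Lemma 6. Moreover $m+\lambda\le Cm$, so $\kappa\ge c\,e^{-C\rho^2m^2/d}$. Average over the seed and let $\rho\downarrow\varepsilon$. ∎

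### B.4 Likelihood Decoding

*Proof of Lemma 3.* Evenness follows from $f_{-\rho}(v)=f_\rho(-v)$, and $A(0)=\beta(\varepsilon)$ by definition. By continuity, it suffices to treat $0\le\theta<1-\varepsilon$. Put $\rho_1=\theta-\varepsilon$, $\rho_2=\theta+\varepsilon$ and

$$
\Delta(z)=\psi(a_{\rho_2}z)-\psi(a_{\rho_1}z)\in(0,\pi/2),\qquad z>0.
$$

By (4), $A(\theta)=2\int_0^\infty\phi(z)\cos\Delta(z)\,dz$.

**Step 1: A monotone weight.** The ratio $\Delta(z)/z=\int_{a_{\rho_1}}^{a_{\rho_2}}\psi'(sz)\,ds$ is nonincreasing in $z$, so $z\Delta'\le\Delta$. Therefore

$$
z(\sin\Delta)'\le\Delta\cos\Delta\le\sin\Delta.
$$

It follows that $h(z)=\sin\Delta(z)/z$ is positive and nonincreasing.

**Step 2: Differentiate.** Since $da_\rho/d\rho=(1-\rho^2)^{-3/2}$, we have $-A'(\theta)=J(\rho_2)-J(\rho_1)$, where

$$
\begin{aligned}
J(\rho)&=2(1-\rho^2)^{-3/2}\int_0^\infty z^2h(z)\phi(z)\psi'(a_\rho z)\,dz\\
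&=\frac1\pi\int_0^\infty y^2e^{-y^2/2}\,\frac{h\big(y\sqrt{1-\rho^2}\big)}{b(\rho y)}\,dy.
\end{aligned}
$$

The second line uses $z=y\sqrt{1-\rho^2}$ and $\psi'=\phi/b$. The function $h$ is the same in $J(\rho_1)$ and $J(\rho_2)$. The last integrand is nondecreasing in $|\rho|$, and $|\rho_1|\le\rho_2$. Hence $A'(\theta)\le0$.

**Step 3: A quantitative decrease.** Suppose $\varepsilon\le\varepsilon_0$ and $\theta\le\theta_0:=(1-\varepsilon_0)/2$, so that $|\rho_1|,|\rho_2|\le\rho_0$. For $z\le2$, we have $h(z)\ge c(a_{\rho_2}-a_{\rho_1})\ge c\varepsilon$. Also $(1/b)'(t)\ge ct$ on $[0,2]$. For $y\in[1,2]$, this gives

$$
\frac1{b(\rho_2y)}-\frac1{b(\rho_1y)}\ge c(\rho_2^2-\rho_1^2)=4c\theta\varepsilon.
$$

Keeping only $y\in[1,2]$ in Step 2 yields $-A'(\theta)\ge c\theta\varepsilon^2$. Thus $A(\theta_0)\le\beta(\varepsilon)-c\varepsilon^2\le\beta(\varepsilon)e^{-c\varepsilon^2}$. Monotonicity covers larger $\theta$. ∎

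**Lemma 8 (Reduction to two tests).** Suppose all $V_i\ne0$, and let $\rho\in[-1,1]$. If $|\hat\rho-\rho|>\varepsilon$, then $\mathcal L(\rho')\ge\mathcal L(\rho)$ for some $\rho'\in\{\rho\pm2\varepsilon\}\cap[-1,1]$.

*Proof.* The function $\mathcal L$ is continuous on $[-1,1]$ and log-concave in $a_\theta$. Hence it is quasi-concave: on any interval, it is at least the smaller of its endpoint values.

If $\hat\rho<\rho-\varepsilon$, then $\rho-\varepsilon$ lies in $[-1+\varepsilon,1-\varepsilon]$ but outside the set defining $\hat\rho$. So $\mathcal L(\rho)\le\mathcal L(\rho-2\varepsilon)$.

If $\hat\rho>\rho+\varepsilon$, some $\theta>\rho+\varepsilon$ satisfies $\mathcal L(\theta+\varepsilon)>\mathcal L(\theta-\varepsilon)$. Both $\theta-\varepsilon$ and $\rho+2\varepsilon$ lie in $[\rho,\theta+\varepsilon]$. Quasi-concavity at the first point forces $\mathcal L(\rho)<\mathcal L(\theta+\varepsilon)$. At the second point, it then gives $\mathcal L(\rho+2\varepsilon)\ge\mathcal L(\rho)$. ∎

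**Theorem 6 (Matching upper bound).** With $m$ independent standard Gaussian rows, in any dimension, the likelihood decoder has failure probability at most $2\beta(\varepsilon)^m$. If $\varepsilon\le\varepsilon_0$, it is also at most $C\beta(\varepsilon)^m/(1+\varepsilon\sqrt m)$.

*Proof.* Consider one of the tests in Lemma 8, and write $\{\rho,\rho'\}=\{\theta-\varepsilon,\theta+\varepsilon\}$. The true value loses with probability at most

$$
\int\min\{f_{\theta-\varepsilon}^{\otimes m},f_{\theta+\varepsilon}^{\otimes m}\}=A(\theta)^m\,\mathbb Ee^{-|S|/2}.
$$

Here $S$ is a sum of $m$ independent copies of $\xi=\log(f_{\theta+\varepsilon}/f_{\theta-\varepsilon})(U)$, and $U$ has density $\sqrt{f_{\theta-\varepsilon}f_{\theta+\varepsilon}}/A(\theta)$. Lemma 3 gives the first claim. It also gives the second when $|\theta|\ge\theta_0$, because $e^{-c\varepsilon^2m}\le C/(1+\varepsilon\sqrt m)$.

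If $|\theta|\le\theta_0$, the density of $U$ is at least $c$ on $[-2,2]$. We have $\xi\le0$ when $U\le0$, and $\xi\ge c\varepsilon$ when $U\in[1,2]$. Fact 4 therefore applies with $\tau$ a small multiple of $\varepsilon$ and $p\ge c$. Every unit interval contains $S$ with probability at most $C/(\varepsilon\sqrt m)$. Summing over such intervals gives $\mathbb Ee^{-|S|/2}\le\min\{1,C/(\varepsilon\sqrt m)\}$. ∎

*Proof of Corollary 1.* Lemma 1 gives $\mathcal E(\varepsilon)=\Theta(\varepsilon^2)$. By Theorem 6, $m=\lceil(L-\frac12\log L+C)/\mathcal E(\varepsilon)\rceil$ suffices. In particular $m^*=O(L/\varepsilon^2)$, so Theorem 5 applies at $m^*$. Taking logarithms gives

$$
L\le m^*\mathcal E(\varepsilon)+\tfrac12\log L+O\big(1+L^2/(\varepsilon^2d)\big).\qquad∎
$$

**Theorem 7 (Fast upper bound).** Let $d$ be a power of two, $\varepsilon,\delta\in(0,1)$, $0<\eta\le1$ and $p=1+2\eta$. Suppose $m\le\eta^2d/(41\log^2(32d/\delta))$. With $T=T_\Pi$, the likelihood decoder and the linear estimator (1) have failure probabilities at most

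$$
\delta/2+2e^{-m\mathcal E(\varepsilon)/p}\qquad\text{and}\qquad\delta/2+2e^{-m\varepsilon^2/(\pi p)},
$$

respectively.

*Proof.* Normalize $q,k$ and write $q=\rho k+\sqrt{1-\rho^2}\,u$, with $u,k$ orthonormal. Apply Fact 6 with failure probability $\delta/2$, and condition on a successful $(I,\Pi,D_\pm)$.

The pairs $((T_\Pi u)_i,(T_\Pi k)_i)$ are standard Gaussian, with joint covariance at most $pI$. Each $V_i$ is a function of the $i$-th pair and has density $f_\rho$. For either test in Lemma 8, Markov's inequality, Fact 5 and Lemma 3 give

$$
\mathbb P[\mathcal L(\rho')\ge\mathcal L(\rho)]\le\mathbb E\prod_i\Big(\frac{f_{\rho'}(V_i)}{f_\rho(V_i)}\Big)^{1/(2p)}\le\beta(\varepsilon)^{m/p}.
$$

Similarly, Fact 5 and (6) give

$$
\mathbb E\exp\Big(\lambda\sum_i\big(V_i-\rho\sqrt{2/\pi}\big)\Big)\le e^{pm\lambda^2/2}.
$$

Chernoff's bound proves the claim for (1). ∎

For independent Gaussian rows, the same proof applies in every dimension, with $p=1$ and without the term $\delta/2$.

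### B.5 Key-Cache Guarantees

**Lemma 9 (Almost every query is hard).** Suppose $\rho\to0$, $m=o(d)$ and $\ell:=m\rho^2/\pi\to\infty$. Then a uniform query satisfies $\omega_S(q)\ge e^{-(1+o(1))\ell}$ with probability $1-o(1)$. Both $o(1)$ terms are uniform over trees of depth $m$.

*Proof.* We first prove the bound for $\omega_G(\sqrt d\,q)$. We may assume that no leaf has full measure. Define

$$
\Gamma(z)=\min_U\max\{\Phi^{-1}(p_U(z)),\ \Phi^{-1}(p_{U^c}(-z))\},
$$

where $U$ ranges over unions of leaves with $0<\gamma(U)<1$. By Lemma 4, $\Gamma$ is $a$-Lipschitz, where $a=a_\rho\to0$. The quantity $\omega_G(z)$ is the minimum of $p_U(z)+p_{U^c}(-z)$ over all unions of leaves. Therefore

$$
\Phi(\Gamma)\le\omega_G\le2\Phi(\Gamma).
$$

Let $M$ be a median of $\Gamma(Z)$. Lemmas 1 and 6 and Fact 2 give

$$
e^{-(1+o(1))\ell}\le\mathbb E\,\omega_G(Z)\le2\Phi(M+2a\sqrt\ell)+2e^{-2\ell}.
$$

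Hence $M\ge-(1+o(1))\sqrt{2\ell}$. Take $q=Z/\|Z\|_2$. With probability $1-o(1)$,

$$
|\Gamma(\sqrt d\,q)-M|\le|\Gamma(Z)-M|+a\big|\|Z\|_2-\sqrt d\big|\le1.
$$

On this event, $\omega_G(\sqrt d\,q)\ge\Phi(M-1)\ge e^{-(1+o(1))\ell}$.

Finally, apply Lemma 7(b) with $\lambda=3\ell$. Then $\kappa=e^{-o(\ell)}$, and Markov's inequality gives $N(q)\le e^{-2\ell}$ with probability $1-o(1)$. ∎

**Theorem 8 (Key-cache dimension).** Put $\tau=\varepsilon\sqrt d/r^2$. Suppose $n\to\infty$, $\varepsilon\to0$, $\tau\to0$ and $\tau^{-2}\log n=o(d)$. Fix $\xi\in(0,1)$.

(a) If $m\le(1-\xi)\pi\tau^{-2}\log n$, then every scheme of Section 4 has an input on which (3) holds with probability $o(1)$.

(b) If $m=\lceil(1+\xi)\pi\tau^{-2}\log n\rceil$, then QJL satisfies (3) with probability $1-o(1)$ on every input. So does P-FQJL, provided $m\log^2(dn)=o(d)$.

*Proof.* (a) By repeating tests, assume $m=\lfloor(1-\xi)\pi\tau^{-2}\log n\rfloor$. Choose $\rho=(1+o(1))\tau$ such that

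$$
\frac{2\rho r^2}{\sqrt d}>\log\frac{1+\varepsilon}{1-\varepsilon}.
$$

Draw a uniform unit query $q$ and independent uniform signs $\zeta_1,\dots,\zeta_n$. Given these, draw independent uniform unit keys with $\langle q,k_j\rangle=\zeta_j\rho$. The input consists of these vectors multiplied by $r$.

If (3) holds, every key with $\zeta_j=1$ has a larger estimated score than every key with $\zeta_j=-1$. Sorting the estimates thus produces a list of $n+1$ sign vectors that contains $\zeta$.

Fix the seed and $q$, and let $\omega_j(q)$ be $\omega_S(q)$ for the $j$-th tree. The pairs consisting of a sign and its key's code are independent across $j$. The largest posterior probability of a sign vector therefore has mean $\prod_j(1-\omega_j(q)/2)$. Consequently, the list contains $\zeta$ with probability at most

$$
(n+1)\exp\Big(-\tfrac12\sum_j\omega_j(q)\Big). \tag{8}
$$

Lemma 9 applies with $\ell=(1-\xi+o(1))\log n$. By Markov's inequality, with probability $1-o(1)$ over $q$, at least half the indices satisfy $\omega_j(q)\ge n^{-1+\xi/2}$. For these queries, (8) tends to zero. This holds uniformly in the seed, so averaging yields the required fixed input.

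(b) Let $\Delta_j$ be the error in the $j$-th logit under (1). Apply Theorem 7 with $\delta=n^{-2}$ and $\eta\to0$ slowly, or its version for independent rows. For each fixed $x>0$,

$$
\mathbb P[|\Delta_j|>x\varepsilon]\le n^{-2}+2n^{-(1+\xi-o(1))x^2}.
$$

Choose $x_0<1$ with $(1+\xi)x_0^2>1$. A union bound gives $\max_j|\Delta_j|\le x_0\varepsilon$ with probability $1-o(1)$.

The same tail bound gives $\mathbb E\min\{|\Delta_j|,\varepsilon\}=o(\varepsilon)$, uniformly in $j$. By Markov's inequality, $\sum_j\operatorname{score}_je^{\Delta_j}=1+o(\varepsilon)$ with probability $1-o(1)$. On both events, every $j$ satisfies

$$
\left|\frac{\widehat{\operatorname{score}}_j}{\operatorname{score}_j}-1\right|=\left|\frac{e^{\Delta_j}}{\sum_i\operatorname{score}_ie^{\Delta_i}}-1\right|\le(x_0+o(1))\varepsilon\le\varepsilon.\qquad∎
$$
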